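# Exact Conditions for Completeness and Polynomial Convergence of Heuristic Search in Online POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online search is a practical way to plan in large POMDPs, and anytime error minimization search (AEMS) also certifies the quality of its answer. Ross, Pineau and Chaib-draa proved that AEMS eventually stops if its heuristic never starves the action of highest upper bound. In this paper we replace that sufficient condition by an exact one. Optimism is unnecessary: what matters is weight on some action whose value interval is wider than $\gamma$ times the interval of its belief node. For heuristics that depend continuously on the action intervals, this is equivalent to completeness. Without continuity, a uniform version is equivalent to having a model-independent bound on the number of expansions. We then give an explicit index that is finite exactly when an affine-invariant heuristic needs only polynomially many expansions in $1/\epsilon$. Finally, we show that when near-ties between actions are rare, both AEMS1 and AEMS2 attain the best possible exponent of $1/\epsilon$, which does not involve the number of actions.

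## 1 Introduction

Partially Observable Markov Decision Processes (POMDPs) describe agents that must act without seeing the state. Offline solvers such as HSVI [1] compute bounds on the value function, and online search tightens them at the current belief. AEMS [2] does so by expanding the fringe node with the largest estimated contribution to the error at the root. The estimate depends on a heuristic weighting of the actions. The main theorem of Ross, Pineau and Chaib-draa [3, Theorem 2] states that AEMS is complete and $\epsilon$-optimal if the weight of the optimistic action is bounded away from zero at unsolved nodes. It gives neither a converse nor a rate, and its authors ask for theory that distinguishes among the admissible heuristics.

Later work on deterministic guarantees has kept the requirement of optimism. Avalos et al. [4] extend the same sufficient condition to search graphs, and Barenboim and Indelman [5] prove finite convergence of an optimistic finite-horizon search. Buşoniu and Munos [6] obtain a rate for one optimistic rule in MDPs, and Páll et al. [7] adapt that analysis to AEMS2. These rates count the important nodes of policies that are near-optimal at the root, and such policies may still choose bad actions at unlikely nodes. Sampling planners also have finite-time bounds [8, 9, 10], some of which exploit action gaps, but their answers hold only with high probability. We know of no necessary condition for completeness of AEMS, and of no rate for AEMS1.

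This paper treats the whole family of heuristics. Theorem 1 weakens the hypothesis of [3] and bounds the number of expansions. It also proves a converse for heuristics computed from the action intervals, as all those proposed in [3] are. Theorem 2 determines which affine-invariant heuristics of this kind converge polynomially; the condition of [3] is neither necessary nor sufficient for this. Theorem 3 gives a problem-dependent bound, covering AEMS1 and AEMS2, whose exponent is optimal when ties are rare.

## 2 Background: POMDP

We consider a finite POMDP with action set $A$, observation set $\Omega$ and discount $\gamma\in(0,1)$, where $|A|,|\Omega|\ge2$. At belief $b$, action $a$ has expected reward $R(b,a)$ and produces observation $o$ with probability $P(o|b,a)$. We write $bao$ for the updated belief. The optimal values satisfy

$$Q^*(b,a)=R(b,a)+\gamma\sum_oP(o|b,a)V^*(bao),\qquad V^*(b)=\max_aQ^*(b,a).$$

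Let $\Delta(b,a)=V^*(b)-Q^*(b,a)$. An action is *$\delta$-optimal* if $\Delta(b,a)\le\delta$. We are given bounded offline functions $L\le V^*\le U$, and we put $E=\sup_b(U(b)-L(b))$. Rates are expressed through

$$\alpha=\frac{\ln|A|}{\ln(1/\gamma)},\qquad \omega=\frac{\ln|\Omega|}{\ln(1/\gamma)}.$$

We write $[x]_+=\max(x,0)$.

## 3 Online Search in POMDPs

A node is an action/observation history of positive probability from the current belief $b_0$. We denote a node and its belief by the same letter, and its depth by $d(b)$. Expanding a fringe node of a finite tree $T$ adds all its children. At the fringe $U_T=U$, and at internal nodes

$$U_T(b,a)=R(b,a)+\gamma\sum_oP(o|b,a)U_T(bao),\qquad U_T(b)=\max_aU_T(b,a).$$

The bounds $L_T$ are defined in the same way from $L$. By induction, they enclose $V^*$ and $Q^*$.

Call $\hat e_T(b)=U_T(b)-L_T(b)$ the *gap* of a node, and $\hat e_T(b,a)=U_T(b,a)-L_T(b,a)$ the *width* of an action. If $\hat a$ is *optimistic*, meaning that it maximizes $U_T(b,\cdot)$, then

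$$\hat e_T(b)\le\hat e_T(b,\hat a),\qquad \hat e_T(b,a)=\gamma\sum_oP(o|b,a)\,\hat e_T(bao)\quad\text{for all }a.\tag{1}$$

Hence all gaps and widths are at most $E$. A complete lookahead reaches gap $\epsilon$ with $O((E/\epsilon)^{\alpha+\omega})$ expansions. The following standard example (compare the uniform case in [6]) gives two benchmarks.

**Lemma 1.** *Consider a one-state POMDP with uniform observations, $L=V^*$ and $U=V^*+1$. The rewards may depend on time. A tree with $M$ fringe nodes has $\hat e_T(b_0)\ge M^{-1/\omega}$. If all rewards are zero, it has $\hat e_T(b_0)\ge M^{-1/(\alpha+\omega)}$.*

*Proof.* A deterministic optimal policy reaches fringe nodes of depths $d_i$ with probabilities $p_i=|\Omega|^{-d_i}$, which sum to 1. By convexity,
$$\hat e_T(b_0)\ge\sum_ip_i\gamma^{d_i}=\sum_ip_i^{1+1/\omega}\ge M^{-1/\omega}.$$
With zero rewards the uniformly random policy is optimal, and the same argument applies with $p_i=(|A||\Omega|)^{-d_i}$. $\square$

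## 4 Analysis of Anytime Error Minimization Search

We first recall the heuristics and the algorithm of [2, 3]. We then ask when the search stops, when it stops after polynomially many expansions, and when it matches the first benchmark of Lemma 1.

### 4.1 Search Heuristics

A *heuristic* assigns weights $\hat\pi_T(b,a)\ge0$ at each internal node. They sum to 1 if the gap is positive, and to at most 1 otherwise. The *score* of a fringe node is its gap multiplied by the factors $\gamma\,\hat\pi_T(b,a)P(o|b,a)$ along its path from the root. The largest score is $\psi_T(b_0)$, where $\psi_T(b)=\hat e_T(b)$ at the fringe and elsewhere

$$\psi_T(b,a)=\gamma\max_oP(o|b,a)\psi_T(bao),\qquad\psi_T(b)=\max_a\hat\pi_T(b,a)\psi_T(b,a).\tag{2}$$

A *profile* is a list of intervals $z=([l_a,u_a])_{a\in A}$ with positive gap $e=\max_au_a-l$, where $l=\max_al_a$. Its widths are $w_a=u_a-l_a$. A *local rule* $f$ maps profiles to distributions on $A$. It defines a heuristic by being applied to the intervals $[L_T(b,a),U_T(b,a)]$ at each node of positive gap. The rule is *invariant* if it is unchanged when one increasing affine map is applied to all endpoints.

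Both heuristics studied in [3] are invariant local rules. **AEMS2** puts all its weight on an optimistic action. **AEMS1** uses weights proportional to $(u_a-l)^2/w_a$ if $u_a>l$, and zero otherwise.

Our condition concerns the *drift*

$$\Phi_T(b)=\max_a\hat\pi_T(b,a)\,[\hat e_T(b,a)-\gamma\,\hat e_T(b)]_+.\tag{3}$$

For a local rule we write $\Phi(z)=\max_af_a(z)[w_a-\gamma e]_+$. By (1), the drift is positive exactly when some action of positive weight leads, on average, to a larger gap.

### 4.2 Algorithm

We omit the time limit, since we want to count the expansions needed to reach precision $\epsilon$.

**Algorithm 1** (AEMS [2, 3])

1. Start with a finite tree $T$ whose root is expanded.
2. While $\hat e_T(b_0)>\epsilon$, expand a fringe node of largest score and update its ancestors.
3. Return an action maximizing $L_T(b_0,a)$.

The returned action is $\epsilon$-optimal, because $Q^*(b_0,a)\ge L_T(b_0)\ge V^*(b_0)-\epsilon$. Our upper bounds hold for every starting tree, and our lower bounds start with only the root expanded. All results hold however ties between scores are broken.

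Fix $A$, $\Omega$ and $\gamma$. A local rule is *admissible* if Algorithm 1 always stops, for every POMDP, every pair of bounds and every $\epsilon>0$. It is *uniformly admissible* if the number of expansions is bounded in terms of $\epsilon$ and a common bound on $|R|,|L|,|U|$.

### 4.3 Completeness and Optimality

We begin with one lemma for each direction of the characterization.

**Lemma 2.** *Suppose that $\Phi_T(b)\ge\phi>0$ at every internal node with gap greater than $\epsilon$. If $\hat e_T(b_0)>\epsilon$, then $\psi_T(b_0)\ge\epsilon\exp(-|\Omega|E/\phi)$.*

*Proof.* Let $b$ be internal with gap greater than $\epsilon$, and let $a$ attain (3). By (1),
$$\phi\le\sum_o\gamma\,\hat\pi_T(b,a)P(o|b,a)\big(\hat e_T(bao)-\hat e_T(b)\big).$$
Some term is at least $\phi/|\Omega|$. Moving to that child increases the gap by some $x>0$, and contributes a factor of at least $\phi/(|\Omega|x)\ge\exp(-|\Omega|x/\phi)$ to the score.

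Repeat this step from the root until the fringe is reached. The final gap exceeds $\epsilon$, and the increments $x$ sum to at most $E$. Multiplying the factors gives the claim. $\square$

**Lemma 3.** *Let $f$ be a local rule, and let $z$ be a profile with endpoints in $[-B,B]$ and gap $e$. Put $W=4B/\gamma$. There is a four-state POMDP, with $|R|,|L|,|U|$ bounded in terms of $B$ and $\gamma$, on which Algorithm 1 with $\epsilon<\gamma e/2$ cannot stop until the number $n$ of expanded nodes satisfies*
$$(\gamma/|A|)^n\le4\Phi(z)/W.$$

*Proof.* The states are *start*, *loop*, *wide* and *solved*, and the last two are absorbing. From *start*, every action leads to *loop* or *wide* with probability $1/2$ each. From *loop*, action $a$ behaves as follows.

- If $w_a\le\gamma e$, it stays with probability $w_a/(\gamma e)$ and otherwise goes to *solved*.
- If $w_a>\gamma e$, it goes to *wide* with probability $p_a=\frac{w_a-\gamma e}{\gamma(W-e)}$ and otherwise stays.

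These are probabilities, since $e\le W/2$ and $w_a\le\gamma W$. The observation says whether the new state is *loop*. Beginning at *start*, the history therefore determines the state.

At *loop*, action $a$ earns $l_a-\gamma l\Pr(\text{stay}\mid a)$. All other rewards are zero. The Bellman equation gives $V^*(\textit{loop})=l$ and $Q^*(\textit{loop},a)=l_a$. Take $L=V^*$, and let $U-L$ be linear in the belief, with values $W,e,W,0$ at the four states in the order listed.

Call a *wide* node *hidden* if its parent is a *loop* node, and suppose that no hidden node has been expanded. Induction from the fringe, using (1), shows that every *loop* node has interval $[l,l+e]$ and every internal *loop* node has profile $z$. So the root gap is at least $\gamma e/2>\epsilon$. Moreover, a hidden node entered by action $a$ has score at most $\gamma f_a(z)p_aW\le2\Phi(z)$.

Now take an action of largest weight at the root, move to its *wide* child, and follow actions of largest weight to the fringe. All gaps on this path are positive, so all these weights are at least $1/|A|$. The path has length at most $n$, so its endpoint has score at least $\frac W2(\gamma/|A|)^n$. No hidden node can be selected until this quantity is at most $2\Phi(z)$. $\square$

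**Theorem 1.**

*(a) For any POMDP, any heuristic and any $\epsilon>0$, suppose that*
$$\phi=\inf\{\Phi_T(b): b\text{ is internal in }T,\ \hat e_T(b)>\epsilon\}>0.$$
*Then Algorithm 1 is complete and $\epsilon$-optimal, and makes at most $2\big((E/\epsilon)\exp(|\Omega|E/\phi)\big)^{\alpha+\omega}$ expansions.*

*(b) A local rule is uniformly admissible if and only if, for all $B,\epsilon>0$, its drift is bounded away from zero on the profiles with endpoints in $[-B,B]$ and gap at least $\epsilon$.*

*(c) A continuous local rule is admissible if and only if every profile has an action with*
$$f_a(z)>0\quad\text{and}\quad w_a>\gamma e.\tag{4}$$
*If any local rule violates (4) at a single profile, it runs forever on some four-state POMDP.*

*Proof.* (a) By Lemma 2, every selected node has score at least $\lambda=\epsilon\exp(-|\Omega|E/\phi)$. A node of depth $d$ has score at most $\gamma^dE$. Since $|A||\Omega|=\gamma^{-(\alpha+\omega)}$, at most $2(E/\lambda)^{\alpha+\omega}$ nodes satisfy $\gamma^dE\ge\lambda$.

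(b) If $|R|,|L|,|U|\le B$, then $E\le2B$ and all endpoints have absolute value at most $B/(1-\gamma)$. Sufficiency follows from (a).

Conversely, suppose that profiles $z_i$ in $[-B,B]$ have gaps at least $\epsilon$ and $\Phi(z_i)\to0$. At the fixed precision $\gamma\epsilon/4$, Lemma 3 gives uniformly bounded problems that need arbitrarily many expansions.

(c) Condition (4) says that $\Phi(z)>0$. If it fails, the inequality in Lemma 3 never holds. If it holds everywhere and $f$ is continuous, then $\Phi$ has a positive minimum on each of the compact sets in (b). $\square$

Part (a) contains Theorem 2 of [3]. Indeed, (1) gives $\Phi_T(b)\ge(1-\gamma)\epsilon\,\hat\pi_T(b,\hat a)$ whenever the gap exceeds $\epsilon$. Section 5 shows that the new hypothesis is strictly weaker.

Part (a) also holds for the search graphs of [4], where a score is summed over all paths to a fringe node. The path built in Lemma 2 has increasing gaps, so it cannot cycle, and its score is a lower bound on that sum. A fringe node at distance $d$ from the root still has score at most $\gamma^dE$.

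### 4.4 Polynomial Convergence

From here on we choose units so that $E\le1$, and we take $\epsilon<1$. For an invariant local rule $f$, let $N_f(\epsilon)$ be the supremum of the number of expansions over all such problems. Define the *index*

$$q(f)=\sup_z\ \min_a\ \frac{\ln\big(|\Omega|/(\gamma f_a(z))\big)}{\ln\big(w_a/(\gamma e)\big)},\tag{5}$$

where the minimum runs over the actions satisfying (4), and is infinite if there are none. A profile of identical intervals shows that $q(f)\ge1+\omega$.

**Lemma 4.** *Let $q\ge1$.*

*(a) If $\kappa,x_o\ge0$ and $\psi_T(bao)\ge\kappa x_o^q$ for every child $bao$ under action $a$, then*
$$\psi_T(b,a)\ge\kappa\,\frac{\gamma^{1-q}}{|\Omega|}\Big(\gamma\sum_oP(o|b,a)x_o\Big)^q.$$

*(b) Suppose that every internal node has an action with*
$$\hat\pi_T(b,a)\,\hat e_T(b,a)^q\ge|\Omega|\gamma^{q-1}\hat e_T(b)^q.\tag{6}$$
*Then $\psi_T(b)\ge\hat e_T(b)^q$ and $\psi_T(b,a)\ge\gamma^{1-q}|\Omega|^{-1}\hat e_T(b,a)^q$ throughout $T$.*

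*Proof.* For (a), bound the maximum over $o$ in (2) below by the sum divided by $|\Omega|$, and apply Jensen's inequality.

For (b), use induction from the fringe, where $\hat e_T\ge\hat e_T^q$. At an internal node, (a) and (1) give the bound for each action. Then (2) and (6) give the bound for the node. $\square$

**Theorem 2.** *Let $f$ be an invariant local rule, and put*
$$\beta_-=\frac{\omega}{1+\omega},\qquad\beta_+=\max\Big\{\alpha,\frac{\alpha+\omega}{1+\omega}\Big\}.$$
*As $\epsilon\to0$, we have $N_f(\epsilon)=O(\epsilon^{-\beta_+q(f)}\ln(1/\epsilon))$ if $q(f)$ is finite. For every $q$ with $1<q<q(f)$, there is $C_q>0$ such that $N_f(\epsilon)\ge C_q\,\epsilon^{-\beta_-q}$ for all small $\epsilon$. In particular, $N_f$ is bounded by a polynomial in $1/\epsilon$ if and only if $q(f)<\infty$.*

*Proof.* *Upper bound.* By (5), condition (6) holds with $q=q(f)$. So every selected node has score at least $\lambda=\epsilon^{q(f)}$.

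Let $\rho(x)$ be the product of the factors $\gamma P(o|b,a)$ on the path to node $x$. It is at least the score of $x$, and does not depend on $T$. At every node,
$$\sum_{a,o}\big(\gamma P(o|b,a)\big)^{\beta_+}\le|A|\,\gamma^{\beta_+}|\Omega|^{[1-\beta_+]_+}=1.$$
Hence each depth contains at most $\lambda^{-\beta_+}$ nodes with $\rho\ge\lambda$. There are none beyond depth $\ln(1/\lambda)/\ln(1/\gamma)$.

*Lower bound.* Since $q<q(f)$, there is a profile $z$, normalized by invariance to $l=0$ and $e=1$, such that
$$\frac{\gamma f_a(z)}{|\Omega|}\Big(\frac{w_a}{\gamma}\Big)^q\le1\quad\text{for every }a.\tag{7}$$
For actions violating (4), this inequality is automatic.

We build a POMDP in which the history determines the state. All rewards are nonpositive and every state has a zero-reward action, so $V^*=0$ at all reachable beliefs. We take $L=0$ there, and describe $U$ by giving each state a *size*.

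The initial state has size 1. Each of its actions earns zero and enters one of two components with probability $1/2$ each. The observation reveals which component was entered, and all later observations are uniform noise.

In the first component, all rewards are zero and all sizes are 1.

In the second, a state records the actions taken since entry. The entry state has size $x_0=4\epsilon/\gamma$. Put $\bar x=\gamma/\max_aw_a<1$, and assume that $x_0<\bar x$. At a state of size $x$, action $a$ earns $xl_a$ and leads to a state of size $xw_a/\gamma$. We stop this construction, making the state *terminal*, if its size is zero, its size is at least $\bar x$, or its depth $d$ in the component satisfies $\gamma^d\le x_0^q$. Terminal states are absorbing with zero reward. The POMDP is finite, and all sizes are at most 1.

Until a terminal node is expanded, each node of size $x$ in the second component has gap $x$, and has profile $xz$ if it is internal. The root gap is then at least $\gamma x_0/2>\epsilon$.

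By (7), the product of the score factors from entry to a node of size $x>0$ is at most $(x_0/x)^q$. Checking the three kinds of terminal state, we see that every terminal node has score at most $\bar x^{1-q}x_0^q=O(\epsilon^q)$.

On the other hand, a tree with $n$ expanded nodes has at most $M=n|A||\Omega|$ fringe nodes. Choose a root action of weight at least $1/|A|$, and consider the subtree for the first component below it. All its gaps are positive, so the products of action weights and observation probabilities sum to 1 over its fringe. One such product is at least $1/M$. The relative depth $d$ of that node satisfies $|\Omega|^{-d}\ge1/M$, that is, $\gamma^d\ge M^{-1/\omega}$. Its score is therefore at least
$$\frac{\gamma}{2|A|}\,M^{-1-1/\omega}.$$
This must fall to $O(\epsilon^q)$ before a terminal node is selected, which forces $n\ge C_q\,\epsilon^{-\beta_-q}$. $\square$

### 4.5 Problems with Few Ties

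We now show that a suitable heuristic can be much faster than complete lookahead. Call a heuristic, local or not, *$c$-regular* for $c\in(0,1]$ if the following hold at every internal node.

- **(R1)** If $U_T(b,a)<L_T(b)$, then $\hat\pi_T(b,a)=0$.
- **(R2)** Some action $\bar a$ has $\hat e_T(b,\bar a)\ge\hat e_T(b)$ and $\hat\pi_T(b,\bar a)\,\hat e_T(b,\bar a)\ge c\,\hat e_T(b)$.

Put
$$q=1+\frac{\ln(|\Omega|/c)}{\ln(1/\gamma)},\qquad H=\Big\lceil\frac{q\ln(2/\epsilon)}{\ln(1/\gamma)}\Big\rceil.$$
Since $|\Omega|\gamma^{q-1}=c$, (R2) implies (6), and Lemma 4 gives
$$\psi_T(b)\ge\hat e_T(b)^q,\qquad\psi_T(b,a)\ge\hat e_T(b,a)^q/c.\tag{8}$$
By (R1), an action of positive weight has $V^*(b)-\hat e_T(b)\le L_T(b)\le U_T(b,a)\le Q^*(b,a)+\hat e_T(b,a)$. Thus
$$\hat\pi_T(b,a)>0\ \Longrightarrow\ \Delta(b,a)\le\hat e_T(b)+\hat e_T(b,a).\tag{9}$$

A node is a *$\delta$-tie* if it has at least two $\delta$-optimal actions. Let $k(d,\delta)$ be the largest number of $\delta$-ties of depth less than $d$ on a single path from $b_0$. This quantity depends only on the POMDP and $b_0$. Fix $\delta\in(0,1]$, and write
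$$k=k(H,\delta),\qquad\kappa_0=\frac{(\delta/2)^q}{2H|A|}.$$
The next lemma improves the power $q$ in (8) to $1+\omega$. Its proof subtracts a depth-dependent allowance from each gap, as HSVI does [1].

**Lemma 5.** *For a $c$-regular heuristic, $\hat e_T(b_0)>\epsilon$ implies*
$$\psi_T(b_0)\ge\lambda:=\tfrac12\kappa_0c^k(\epsilon/2)^{1+\omega}.$$

*Proof.* For $d(b)\le H$, define
$$g(b)=[\hat e_T(b)-\gamma^{H-d(b)}]_+,\qquad g(b,a)=[\hat e_T(b,a)-\gamma^{H-d(b)}]_+.$$
For $d(b)<H$, (1) gives $g(b,a)\le\gamma\sum_oP(o|b,a)g(bao)$.

Let $k_b$ be the largest number of $\delta$-ties of depth less than $H$ on a downward path starting at $b$. We prove by induction from below that
$$\psi_T(b)\ge\kappa(b)\,g(b)^{1+\omega},\qquad\text{where }\kappa(b)=\kappa_0c^{k_b}\Big(1-\frac1{2H}\Big)^{H-d(b)}.$$
This is immediate at the fringe and wherever $g(b)=0$, which includes depth $H$.

Otherwise, let $\kappa'$ be the smallest value of $\kappa$ among the children of $b$. Lemma 4(a), applied with power $1+\omega$, gives $\psi_T(b,\bar a)\ge\kappa'g(b,\bar a)^{1+\omega}$. Also $g(b,\bar a)\ge g(b)$. There are four cases.

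1. *The node is a $\delta$-tie.* We have $g(b,\bar a)/\hat e_T(b,\bar a)\ge g(b)/\hat e_T(b)$, so (R2) gives $\hat\pi_T(b,\bar a)g(b,\bar a)\ge c\,g(b)$. Hence $\psi_T(b)\ge c\kappa'g(b)^{1+\omega}$, and $c\kappa'\ge\kappa(b)$.

2. *The weight of $\bar a$ is at least $1-\frac1{2H}$.* The claim follows from $(1-\frac1{2H})\kappa'\ge\kappa(b)$.

3. *The width of $\bar a$ is at least $\delta/2$.* By (8) and (R2), $\psi_T(b)\ge\hat e_T(b)(\delta/2)^{q-1}\ge\kappa_0g(b)^{1+\omega}$.

4. *None of these holds.* Then $\hat e_T(b)\le\hat e_T(b,\bar a)<\delta/2$, so $\bar a$ is $\delta$-optimal by (9). Some other action $a$ has weight at least $1/(2H|A|)$. As $b$ is not a tie, $\Delta(b,a)>\delta$, and (9) forces $\hat e_T(b,a)>\delta/2$. By (8), $\psi_T(b)\ge\kappa_0$, which suffices because $g(b)\le1$.

At the root, $g(b_0)\ge\epsilon/2$ and $(1-\frac1{2H})^H\ge\frac12$. $\square$

**Theorem 3.** *For every POMDP with $E\le1$, every $c$-regular heuristic and every $\delta\in(0,1]$, Algorithm 1 makes at most*
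$$16|A|^2|\Omega|\,H^2\,(2/\delta)^{q(1+\alpha+\omega)}\,(|A|/c)^{k(H,\delta)}\,(2/\epsilon)^{\omega}$$
*expansions.*

*Proof.* We first show that selected nodes are near-optimal along their whole path, in a sense similar to that of [8].

Let $x$ be selected at depth $d$. By (8), $\gamma^d\ge\psi_T(b_0)>\epsilon^q$, so $d\le H$. Let $b$ be an ancestor of $x$ at depth $t<d$, and let $a$ be the action leading towards $x$. The score of $x$ is positive and maximal, so its path attains the maxima in (2). Consequently
$$\psi_T(b)\le\psi_T(b,a)\le\gamma^{d-t}.$$
By (8) and (9), $\Delta(b,a)\le2\gamma^{(d-t)/q}$. This is at most $\delta$ once $d-t\ge r$, where $r=\lceil q\ln(2/\delta)/\ln(1/\gamma)\rceil$.

Let $y$ be the ancestor of $x$ at depth $[d-r]_+$. It is reached by $\delta$-optimal actions only. By Lemma 5 it has $\rho(y)\ge\lambda$, with $\rho$ as in the proof of Theorem 2.

We now count such nodes. For each action,
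$$\sum_o\big(\gamma P(o|b,a)\big)^{\beta_-}\le\gamma^{\beta_-}|\Omega|^{1-\beta_-}=1.$$
A tie has at most $|A|$ actions that are $\delta$-optimal, and any other node has one. Fix a depth of at most $H$. By induction upwards from that depth, the sum of $\rho^{\beta_-}$ over its nodes reached by $\delta$-optimal actions is at most $|A|^k$. So there are at most $2H|A|^k\lambda^{-\beta_-}$ choices for $y$.

Each choice accounts for at most $2(|A||\Omega|)^r\le2|A||\Omega|(2/\delta)^{q(\alpha+\omega)}$ nodes $x$. Finally,
$$\lambda^{-\beta_-}\le4H|A|(2/\delta)^qc^{-k}(2/\epsilon)^\omega.$$
Multiplying these bounds proves the theorem. $\square$

The algorithm does not need to know $\delta$. If, for some $\delta$, the number of $\delta$-ties on a path is bounded, the cost is $O(\epsilon^{-\omega}\ln^2(1/\epsilon))$. If only $k(d,\delta)=o(d)$, it is $\epsilon^{-\omega-o(1)}$. By Lemma 1, no way of growing the tree can guarantee a smaller exponent, even on problems without ties.

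**Corollary 1.** *AEMS2 is $1$-regular and has index $1+\omega$, the smallest possible. AEMS1 is $(1/|A|)$-regular and has index $1+\alpha+\omega$. Both need only polynomially many expansions, and both satisfy Theorem 3.*

*Proof.* Both satisfy (R1), and (R2) is trivial at nodes of zero gap. Elsewhere take $\bar a=\hat a$. For AEMS2, (R2) follows from (1).

For AEMS1, each nonzero unnormalized weight is at most $u_a-l\le e$, and that of $\hat a$ equals $e^2/w_{\hat a}$. Hence $f_{\hat a}w_{\hat a}\ge e/|A|$.

Regularity gives (6), which bounds each index by the stated value. A profile of identical intervals attains it. $\square$

We close this section by showing that a small perturbation of the action costs makes ties rare, in the spirit of smoothed analysis [11]. Fix a period $m$ with $\gamma^m\le1/5$ and a noise level $\sigma\in(0,1]$. Draw $m|A|$ independent numbers $\xi_{j,a}$ uniformly from $[0,\sigma]$, and add $\xi_{t\bmod m,a}$ to the reward of action $a$ at time $t$. Including the *phase* $t\bmod m$ in the state gives an ordinary finite POMDP, which is known to the planner.

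The next argument is related to isolation and winner-gap lemmas [12, 13]. Exponentially many nodes share each random number, so we control the number of ties on every path.

**Lemma 6.** *There is a constant $C$, depending only on $|A|,|\Omega|,\gamma$, such that for each integer $d\ge1$ and each $v>0$, with probability at least $1-\exp(-d)$,*
$$k\big(d,\sigma\exp(-v)\big)\le C\lceil d/m\rceil\,d/v.$$

*Proof.* Put $\delta=\sigma\exp(-v)$, and let $r\le m$ be the least integer with $\gamma^r\le1/5$. Fix nodes $x_1,\dots,x_n$ of depth less than $d$ on one path, with phases at pairwise cyclic distance at least $r$. Fix distinct actions $a_i,a_i'$ at each $x_i$.

Let $y_i$ be the perturbation of $a_i$ at the phase of $x_i$, and condition on all other perturbations. We can write
$$Q^*(x_i,a_i)-Q^*(x_i,a_i')=y_i+h_i(y).$$
After $x_i$, the chosen phases first occur at least $r$ steps later, and then at intervals of at least $r$. Each of the two discounted continuation values is therefore Lipschitz in $\|y\|_\infty$ with constant $\gamma^r/(1-\gamma^r)\le1/4$. So $h_i$ is $\frac12$-Lipschitz.

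If all $n$ differences lie in $[-\delta,\delta]$ at both $y$ and $y'$, then $\|y-y'\|_\infty\le2\delta+\frac12\|y-y'\|_\infty$. Such points lie in a cube of side $4\delta$, which has probability at most $4^n\exp(-vn)$.

There are at most $(2|A|^3|\Omega|)^d$ choices of path, nodes and action pairs, and none if $n>d$. Take $K=1+\ln(8|A|^3|\Omega|)$ and $n=\lceil Kd/v\rceil$. By a union bound, with probability at least $1-\exp(-d)$ no path has $n$ ties with separated phases.

On this event, a maximal separated set of tie phases on any path has fewer than $Kd/v$ members. Every tie phase is within distance $r-1$ of a member, and each phase occurs at most $\lceil d/m\rceil$ times. We may take $C=2rK$. $\square$

**Corollary 2.** *Perturb any POMDP as above, and use valid bounds with $E\le1$. For each $\epsilon\le1/3$, with probability at least $1-\epsilon$, a $c$-regular heuristic makes at most*
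$$\sigma^{-C}\,\epsilon^{-\omega-C/\sqrt{\min\{m,\ \ln(1/\epsilon)\}}}$$
*expansions, where $C$ depends only on $|A|,|\Omega|,\gamma,c$.*

*Proof.* Let $\ell=\ln(1/\epsilon)$, $\mu=\min(m,\ell)$ and $v=\ell/\sqrt\mu\ge\sqrt\ell$. Apply Lemma 6 with $d=\max(H,\lceil\ell\rceil)=O(\ell)$ and $\delta=\sigma\exp(-v)$. It gives $k(H,\delta)=O(\ell^2/(\mu v))=O(v)$. The bound of Theorem 3 is then $\sigma^{-O(1)}\exp(O(v))\,\epsilon^{-\omega}$. $\square$

## 5 Examples

We report no experiments. Instead we apply the criteria to four further invariant rules. In the profiles below, any unlisted action has interval $[-1,-1]$.

**Probability of optimality.** Let $f_a$ be the probability that $a$ is best when the action values are independent and uniform on their intervals, with ties split evenly. This is the quantity that AEMS1 approximates in [3]. It satisfies (R1). Each action's value is stochastically dominated by the uniform law on $[l,l+e]$, so
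$$f_{\hat a}\ge\frac1{w_{\hat a}}\int_0^e(x/e)^{|A|-1}\,dx=\frac{e}{|A|\,w_{\hat a}}.$$
As in Corollary 1, the rule is $(1/|A|)$-regular and has index $1+\alpha+\omega$.

**Widest interval.** Put all the weight on the widest interval among the actions with $u_a\ge l$. Selection by width is familiar from best-arm identification [14], and [9] uses it at the root of a search. This rule is $1$-regular, so it has index $1+\omega$ and shares our upper bounds for AEMS2. Yet it violates the condition of [3]: on the profile $[0,2],[-3,1]$ it gives the optimistic action no weight.

**Incumbent.** Fix $\theta\in(0,1]$. Choose an action of greatest lower bound if its width is at least $\theta e$, and an optimistic action otherwise. If $\theta\le\gamma$, the profile $[0,\theta],[-1,1]$ violates (4), and the search can run forever. If $\theta>\gamma$, the drift is at least $(\theta-\gamma)e$, and the same profile attains the supremum in (5).

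**Exponential penalty.** Give $\hat a$ the weight $\exp(1-w_{\hat a}/e)$, and add the remainder to an action of greatest lower bound. This rule satisfies the condition of [3]. On the profiles $[1-W,1],[0,0]$, the ratio in (5) tends to infinity with $W$. So the rule has no polynomial bound.

| Rule | Condition of [3] | Admissible | Index | Polynomial |
|---|---|---|---|---|
| AEMS2 | yes | yes | $1+\omega$ | yes |
| AEMS1 | yes | yes | $1+\alpha+\omega$ | yes |
| Probability of optimality | yes | yes | $1+\alpha+\omega$ | yes |
| Widest interval | no | yes | $1+\omega$ | yes |
| Incumbent, $\gamma<\theta<1$ | no | yes | $\ln(\lvert\Omega\rvert/\gamma)/\ln(\theta/\gamma)$ | yes |
| Incumbent, $\theta\le\gamma$ | no | no | $\infty$ | no |
| Exponential penalty | yes | yes | $\infty$ | no |

## 6 Conclusion

We have given exact conditions for a continuous local rule to make AEMS complete, for an arbitrary local rule to do so uniformly over models, and for an invariant rule to need only polynomially many expansions. All three compare the width of an action with $\gamma$ times the gap of its node, and none requires optimism. When ties are rare, AEMS1 and AEMS2 both attain the optimal exponent $\omega$ without modification.

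Some questions remain. For a discontinuous rule whose drift is positive everywhere but fails the condition of Theorem 1(b), we exclude a uniform bound without deciding whether a single run can be infinite. The index determines the worst-case exponent only between the factors $\beta_-$ and $\beta_+$. The constants in Theorem 3 are also large when $\gamma$ is close to 1, so experiments would be needed to tell whether the newly admissible rules help in practice.
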